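# Symmetric Coalitions in Multi-Agent Systems: A Short Proof of the Exact Strong Price of Anarchy for Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When groups of up to $k$ agents may revise their actions together, a common-interest system comes to rest at a $k$-strong Nash equilibrium. Ferguson, Paccagnan, Pradelski, and Marden showed that the worst-case efficiency of these equilibria in $n$-agent resource allocation games is the reciprocal of the value of an explicit linear program. We give a shorter proof of their theorem under the same assumptions: resource values are nonnegative, and the local welfare function is zero at zero and positive elsewhere. Both directions follow from one identity for the average welfare after a coalition deviates. The average bounds every game, and in a symmetric game it is the welfare of each individual deviation. Tightness therefore needs no further calculation, and the ring construction of the original proof can be dropped. As a by-product, the worst case is attained with at most $\sum_{\zeta=0}^{k}\binom n\zeta$ resources.

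## I. Introduction

Teams of robots, sensors, or servers often share an objective that no central authority can optimize for them. Letting small groups of agents choose their actions jointly is a compromise between central control and purely local decisions. If every group of at most $k$ agents can do so, the stable states are the *$k$-strong Nash equilibria* [1]. Their worst efficiency is the *$k$-strong price of anarchy* [2].

For resource allocation games, Ferguson, Paccagnan, Pradelski, and Marden [3] determined this quantity exactly by a linear program. Their proof first relaxes the worst-case problem to the program. It then proves tightness by building, for each variable of the program, $n!$ rings of $n$ resources, and counting how a deviating coalition meets these rings. This raises two questions:

(i) Can tightness be seen without a second calculation?

(ii) How many resources does a worst-case game need?

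The linear programming approach for $k=1$ was developed in [4] and has recently been extended to information networks [5]. For general $k$, the authors of [3] later stated their theorem in dual form and connected it to coalitional smoothness [6]. They also carried the ring construction over to congestion games [7]. Earlier, Filmus and Ward [8] studied local search for maximum coverage using linear programs over symmetric instances.

Our argument is built from known ideas. The labeling of resources and the averaging over coalitions come from [3], [4]. The game with one resource for each pair of sets of agents is Bilò's *representative model* [9], which was introduced for unilateral deviations in congestion games. Symmetrization is a classical device, both for functions of subsets [10] and for linear programs [11]. Our contribution is to combine these so that a single identity proves both halves of the theorem. Under the assumptions of Section III-A, we prove the following.

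> **Theorem 1 (Quantify SPoA):** The $k$-strong price of anarchy of $n$-agent resource allocation games is the reciprocal of the value of the linear program of [3]. The statement is theirs; we give a shorter proof.
>
> **Proposition 1 (Realize SPoA):** Some worst-case game has at most two actions per agent and at most $\sum_{\zeta=0}^{k}\binom n\zeta$ resources.

## II. Decision-Making Model

We write $[n]=\{1,\dots,n\}$. For integers $x,y\ge0$, the falling factorial is $x^{\underline y}=x(x-1)\cdots(x-y+1)$, which equals $1$ if $y=0$ and $0$ if $y>x$.

### A. Collaborative Decision-Making

The agents form the set $N=[n]$, and agent $i$ has a finite, nonempty action set $\mathcal A_i$. All agents seek to maximize one welfare function $W:\mathcal A\to\mathbb R_{\ge0}$, where $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. For joint actions $a,b\in\mathcal A$ and a coalition $\Gamma\subseteq N$, we write $(b_\Gamma,a_{-\Gamma})$ for the joint action in which the members of $\Gamma$ follow $b$ and the other agents follow $a$.

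### B. Strong Nash Equilibria

**Definition 1.** Let $k\in[n]$. A joint action $a$ is a *$k$-strong Nash equilibrium* if
$$W(b_\Gamma,a_{-\Gamma})\le W(a)\qquad\text{for all } b\in\mathcal A \text{ and all }\Gamma\subseteq N\text{ with }|\Gamma|\le k .$$

Any maximizer of $W$ qualifies, so the set $k\mathrm{SNE}(G)$ of these equilibria in a game $G$ is nonempty. The $k$-strong price of anarchy of $G$ is
$$\mathrm{SPoA}_k(G)=\frac{\min_{a\in k\mathrm{SNE}(G)}W(a)}{\max_{b\in\mathcal A}W(b)} .$$
As in [6], the ratio is taken to be $1$ when $W$ is identically zero.

### C. Summary of Contributions

Definition 1 imposes one inequality for each coalition, whereas the linear program has one inequality for each coalition *size*. The theorem says that nothing is lost in the worst case by averaging over coalitions of equal size.

We compute this average once, for an arbitrary game. The efficiency guarantee follows as in [3], without the preliminary transformations of the problem. The main saving is in tightness. We take a game that is unchanged when the agents are renamed. Coalitions of equal size then obtain equal welfare, so each obtains the average, which is already known. This observation replaces the rings, the orderings of agents around them, and the second count. The proof uses neither duality nor smoothness.

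## III. Resource Allocation Problems

### A. Definition

Fix $n\ge1$ and a local welfare function $w:\{0,\dots,n\}\to\mathbb R_{\ge0}$ with
$$w(0)=0,\qquad w(y)>0\quad\text{for all }y\in[n]. \tag{1}$$
No monotonicity or concavity is assumed. A resource allocation game consists of a finite set $\mathcal R$ of resources, values $v_r\ge0$, and nonempty action sets $\mathcal A_i\subseteq2^{\mathcal R}$. Its welfare is
$$W(a)=\sum_{r\in\mathcal R}v_r\,w(|a|_r),$$
where $|a|_r$ counts the agents $i$ with $r\in a_i$. Let $\mathcal G_n$ be the class of all such games with $n$ agents, and set
$$\mathrm{SPoA}_k(\mathcal G_n,w)=\inf_{G\in\mathcal G_n}\mathrm{SPoA}_k(G).$$

### B. Strong Price of Anarchy

The variables of the program in [3] are indexed by the set of *labels*
$$\mathcal I=\{(e,x,o)\in\mathbb Z_{\ge0}^3 : 1\le e+x+o\le n\}.$$
For integers $\alpha,\beta\ge0$ with $\alpha+\beta\le\zeta$, let
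$$B^\zeta_{e,o}(\alpha,\beta)=\binom\zeta\alpha\binom{\zeta-\alpha}\beta\,e^{\underline\alpha}\,o^{\underline\beta}\,(n-e-o)^{\underline{\zeta-\alpha-\beta}} .$$
The program is
$$
\begin{aligned}
P^\star=\max_{\theta\in\mathbb R_{\ge0}^{\mathcal I}}\ \ &\sum_{e,x,o}w(o+x)\,\theta(e,x,o)\\
\text{s.t.}\ \ &\sum_{e,x,o}\Big(n^{\underline\zeta}\,w(e+x)-\sum_{\alpha+\beta\le\zeta}B^\zeta_{e,o}(\alpha,\beta)\,w(e+x+\beta-\alpha)\Big)\theta(e,x,o)\ge0\quad\forall\zeta\in[k],\\
&\sum_{e,x,o}w(e+x)\,\theta(e,x,o)=1 .
\end{aligned}\tag{P}
$$
Sums over $e,x,o$ range over $\mathcal I$, and terms with $B^\zeta_{e,o}(\alpha,\beta)=0$ are omitted. The remaining terms have $\alpha\le e$ and $\beta\le o$, so $w$ is evaluated only on its domain.

**Theorem 1** (Ferguson, Paccagnan, Pradelski, and Marden [3]). *Let $w$ satisfy (1) and let $k\in[n]$. Then (P) has an optimal solution, and*
$$\mathrm{SPoA}_k(\mathcal G_n,w)=1/P^\star .$$
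*The infimum on the left is attained.*

The appendix proves this in three steps: 1) the coefficients of (P) are identified as averages over coalitions, 2) every equilibrium yields a feasible point, and 3) an optimal point yields an equilibrium of a symmetric game.

Covering problems, where $w(y)=1$ for all $y\ge1$, illustrate the third step. Let $n\ge2$ and give each agent $i$ two actions, $a_i$ and $b_i$. For each ordered pair $i\ne j$, create a resource of value $1$ that lies only in $a_i$ and $b_j$. For each $j$, create a resource of value $n-k$ that lies only in $b_j$. Whichever $\zeta$ agents switch from $a$ to $b$, the welfare becomes
$$n(n-1)-\zeta(n-\zeta)+\zeta(n-k)=n(n-1)+\zeta(\zeta-k).$$
So $a$ is a $k$-strong Nash equilibrium, and $W(a)/W(b)=(n-1)/(2n-k-1)$. This is the ratio that Filmus and Ward [8] found for local search with exchanges of size $k$.

### C. Worst-Case Games

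The game in our proof has $4^n-1$ resources in total, compared with $n\cdot n!$ for each label in [3]. Its resources and actions depend only on $n$; the function $w$ and the coalition size $k$ affect only the values. Once tightness is known, the symmetry can be given up to reduce the number of resources.

**Proposition 1.** *Let $w$ satisfy (1) and let $k\in[n]$. There is a game $G\in\mathcal G_n$ with $\mathrm{SPoA}_k(G)=1/P^\star$ that has at most two actions per agent and at most $\sum_{\zeta=0}^k\binom n\zeta$ resources.*

This is also proved in the appendix, and it is not needed for Theorem 1. The bound is $n+1$ for $k=1$ and is polynomial in $n$ for each fixed $k$. We do not claim that it is the smallest possible.

## Conclusion

The linear program of [3] is exact because its constraints describe the average deviation in every game, and each individual deviation in a symmetric game. One count therefore proves both the guarantee and its tightness. It would be interesting to know for which welfare functions the worst case can be attained with a number of resources polynomial in $n$, uniformly in $k$.

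## References

[1] R. J. Aumann, "Acceptable points in general cooperative $n$-person games," in *Contributions to the Theory of Games IV*, Princeton Univ. Press, 1959.

[2] N. Andelman, M. Feldman, and Y. Mansour, "Strong price of anarchy," *Games and Economic Behavior*, vol. 65, pp. 289–317, 2009.

[3] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, and J. R. Marden, "Collaborative coalitions in multi-agent systems: Quantifying the strong price of anarchy for resource allocation games," arXiv:2308.08045, 2023.

[4] D. Paccagnan, R. Chandan, and J. R. Marden, "Utility design for distributed resource allocation, Part I: Characterizing and optimizing the exact price of anarchy," arXiv:1807.01333, 2018.

[5] V. Singh and P. N. Brown, "Deriving the pure price of anarchy for networked resource allocation games," arXiv:2609.12077, 2026.

[6] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, and J. R. Marden, "Collaborative decision-making and the $k$-strong price of anarchy in common interest games," arXiv:2311.01379, 2023.

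[7] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, and J. R. Marden, "Bridging the gap between central and local decision-making: The efficacy of collaborative equilibria in altruistic congestion games," arXiv:2409.01525, 2024.

[8] Y. Filmus and J. Ward, "The power of local search: Maximum coverage over a matroid," in *Proc. STACS*, LIPIcs vol. 14, pp. 601–612, 2012.

[9] V. Bilò, "On the robustness of the approximate price of anarchy in generalized congestion games," arXiv:1412.0845, 2014.

[10] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[11] R. Bödi, K. Herr, and M. Joswig, "Algorithms for highly symmetric linear and integer programs," *Mathematical Programming*, vol. 137, pp. 65–90, 2013.

[12] D. Bertsimas and J. N. Tsitsiklis, *Introduction to Linear Optimization*. Athena Scientific, 1997.

## Appendix

*Proof of Theorem 1:* Draw $\zeta$ of the $n$ agents uniformly without replacement. The probability of drawing exactly $\alpha$ from a given set of $e$ agents, and exactly $\beta$ from a disjoint set of $o$ agents, is $B^\zeta_{e,o}(\alpha,\beta)/n^{\underline\zeta}$. Indeed, there are $n^{\underline\zeta}$ ordered draws; the binomial coefficients in $B$ choose the positions of the two kinds of agents, and the falling factorials fill all the positions. For $0\le\zeta\le n$, define
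$$F_\theta(\zeta)=\sum_{e,x,o}\theta(e,x,o)\sum_{\alpha+\beta\le\zeta}\frac{B^\zeta_{e,o}(\alpha,\beta)}{n^{\underline\zeta}}\,w(e+x+\beta-\alpha).$$
Drawing nobody gives $(\alpha,\beta)=(0,0)$, and drawing everybody gives $(\alpha,\beta)=(e,o)$. Hence (P) reads
$$\max_{\theta\ge0}\ F_\theta(n)\qquad\text{s.t.}\qquad F_\theta(\zeta)\le F_\theta(0)=1\quad\forall\zeta\in[k]. \tag{2}$$

Every variable has a positive coefficient in $F_\theta(0)+F_\theta(1)$: it is at least $w(e+x)$ if $e+x\ge1$, and it is $o\,w(1)/n$ otherwise. The feasible set of (2) is therefore compact. It contains the point with $\theta(0,1,0)=1/w(1)$ and all other entries zero, for which $F_\theta\equiv1$. So an optimal solution $\theta^\star$ exists, and $P^\star\ge1$.

*1) Averaging over coalitions:* Take any game in $\mathcal G_n$ and any joint actions $a,b$, and write $a^\Gamma=(b_\Gamma,a_{-\Gamma})$. If a resource is used by the set of agents $S$ in $a$ and by the set $T$ in $b$, give it the label
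$$(e,x,o)=\big(|S\setminus T|,\ |S\cap T|,\ |T\setminus S|\big).$$
Resources with $S=T=\emptyset$ contribute nothing to any $W(a^\Gamma)$ and are ignored. Let $\theta(e,x,o)$ be the total value of the resources with label $(e,x,o)$.

If $\Gamma$ contains $\alpha$ agents of $S\setminus T$ and $\beta$ agents of $T\setminus S$, then the resource has $e+x+\beta-\alpha$ users in $a^\Gamma$. Averaging over $\Gamma$ and summing over resources gives
$$\binom n\zeta^{-1}\sum_{|\Gamma|=\zeta}W(a^\Gamma)=F_\theta(\zeta),\qquad 0\le\zeta\le n. \tag{3}$$
In particular, $W(a)=F_\theta(0)$ and $W(b)=F_\theta(n)$.

*2) Bounding every game:* Let $a$ be a $k$-strong Nash equilibrium and let $b$ be optimal. By (3), $F_\theta(\zeta)\le F_\theta(0)$ for all $\zeta\in[k]$. If $W(a)>0$, then $\theta/W(a)$ is feasible in (2), so $W(b)\le P^\star W(a)$. If $W(a)=0$, then $F_\theta(0)+F_\theta(1)=0$, which forces $\theta=0$ and $W(b)=0$; the ratio is then $1$ by convention. Thus $\mathrm{SPoA}_k(G)\ge1/P^\star$ for every $G\in\mathcal G_n$.

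*3) Attaining the bound:* Let the resources be the pairs $(S,T)$ of subsets of $N$, not both empty. Give agent $i$ the two actions
$$a_i=\{(S,T):i\in S\},\qquad b_i=\{(S,T):i\in T\}.$$
Resource $(S,T)$ is used by $S$ in $a$ and by $T$ in $b$, so every label in $\mathcal I$ occurs. Divide $\theta^\star(e,x,o)$ equally among the resources with label $(e,x,o)$. Then (3) holds with $\theta=\theta^\star$.

For a permutation $\pi$ of $N$, the bijection $(S,T)\mapsto(\pi S,\pi T)$ preserves labels, and hence values. Also, $(\pi S,\pi T)$ has as many users in $a^{\pi\Gamma}$ as $(S,T)$ has in $a^\Gamma$. So $W(a^{\pi\Gamma})=W(a^\Gamma)$, all terms of the average (3) are equal, and
$$W(a^\Gamma)=F_{\theta^\star}(|\Gamma|)\qquad\text{for every }\Gamma\subseteq N .$$
Every deviation from $a$ by at most $k$ agents has the form $a^\Gamma$ with $|\Gamma|\le k$. By (2), $a$ is therefore a $k$-strong Nash equilibrium with $W(a)=1$, while $W(b)=P^\star$. This game has $\mathrm{SPoA}_k\le1/P^\star$, and step 2 gives equality. $\square$

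*Proof of Proposition 1:* Keep the resources and actions of step 3, and treat the values $v\ge0$ as variables. Consider the linear program that maximizes $W(b)$ subject to $W(a)=1$ and to $W(a^\Gamma)\le1$ for $1\le|\Gamma|\le k$. Every feasible $v$ makes $a$ a $k$-strong Nash equilibrium, so the objective is at most $P^\star$ by step 2. The values chosen in step 3 attain $P^\star$.

After adding slack variables, the program is in standard form with $m=\sum_{\zeta=0}^k\binom n\zeta$ equality constraints. A standard-form program with $m$ equality constraints that has an optimal solution has one with at most $m$ nonzero variables [12, Ch. 2]. Take such a solution and delete the resources of value zero. This changes no $W(a^\Gamma)$, so the remaining game has at most $m$ resources and $\mathrm{SPoA}_k\le1/P^\star$. Step 2 again gives equality. $\square$
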